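# A Size-Independent Basin of Attraction for Geodesic Rotation Consensus at the Effective-Resistance Noise Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions under which GeoD, the consensus protocol of Cristofalo, Montijano and Schwager for pose graph optimization, reaches the global minimum of the geodesic rotation error. Take any connected graph with $n$ poses, and let $\rho$ be the larger of $1$ and its maximum effective resistance. Let each relative rotation carry independent isotropic Gaussian noise of level $\sigma$. If $\sigma^2\rho\log n\le c\delta^2$, then with probability at least $1-n^{-10}$ the continuous-time protocol converges exponentially to the global minimum from every initial guess whose attitudes are within $\pi/2-\delta$ of the truth. The translations converge to the least-squares fit for those rotations. Over the class of all graphs, the radius $\pi/2$ cannot be increased, and the noise condition is optimal up to a constant factor for fixed $\delta$. On two- and three-dimensional grids it allows noise of order $1/\log n$ and $1/\sqrt{\log n}$, whereas spectral-gap conditions require polynomially small noise. The main step is an approximate maximum principle for the noisy flow, whose error is controlled by the entropy of a random walk and does not grow with time.

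## I. Introduction

This paper studies when a local consensus rule solves a nonconvex rotation estimation problem globally. The rule is GeoD [1], in which every pose turns along the sum of its geodesic residuals. Its authors studied convergence to an equilibrium, started the protocol from rough GPS-like guesses, and asked for conditions that ensure convergence to the global geodesic minimum.

With exact measurements there is a classical answer. A ball of attitude errors of radius less than $\pi/2$ is invariant, and consensus follows on every connected graph [2], [3]. Noise destroys this invariance argument. A pointwise estimate loses an amount of order $\sigma^2$ per unit time, while convergence takes time of order $1/\lambda_2$, where $\lambda_2$ is the spectral gap of the graph. On the large sparse graphs that arise in mapping, the estimate expires long before the protocol converges.

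We show that almost the whole noise-free ball nevertheless remains in the basin of the global minimum. For independent isotropic Gaussian noise it suffices that $\sigma^2\rho\log n$ be small, where $\rho$ is the maximum effective resistance, floored at $1$. In the linearized problem, $\sigma^2$ times an effective resistance is the variance of an optimally estimated relative attitude. The condition therefore asks little more than that the data determine all relative attitudes to within a small angle. The result holds for all initial guesses in the ball at once, so the guess may be biased or may depend on the measurements.

The proof weights the flow by a backward heat kernel. The residuals at the optimum form a circulation, and we show that they affect the weighted flow only in proportion to the entropy that the kernel produces. The total entropy produced is $\log n$, however slowly the graph mixes.

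The rotation update of GeoD does not use the translation measurements. Accordingly, "global minimum" always refers to the rotation error. We make no claim about the joint minimum over rotations and translations.

Section II discusses earlier work, and Section III states the main theorem. Section IV collects estimates on $SO(3)$. Section V proves the theorem and treats spanning-tree and incremental initialization. Section VI shows that the hypotheses are sharp, and Section VII concludes.

## II. Related Work

Consensus on manifolds with exact relative information is analyzed in [2], [3] through convex balls. Tron and Vidal [4] and Cristofalo et al. [1] use distributed descent with noisy measurements, without a guarantee of global optimality. Invariance is delicate once the flow is perturbed. Wang and Ren [5] show that even geodesic strong convexity does not make a ball invariant.

Conditions for global optimality on general graphs have mostly been expressed through a spectral gap. For the chordal cost, these include the exactness results of [6], [7] and the landscape theorem of McRae and Boumal [8]. The latter requires noise of operator norm $O(\lambda_2/\sqrt n)$. Ding et al. [9] recently obtained spectral-gap conditions for a unique local minimum near the optimum in planar pose graphs. For the geodesic cost, Wilson and Bindel [10] prove local convexity when the residuals at each vertex sum to $O(\lambda_2)$. Near-optimal noise bounds for the generalized power method are known on the complete graph [11], [12]. We know of no earlier basin of fixed angular radius for the noisy geodesic flow at the effective-resistance noise scale on general graphs.

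Effective resistance governs the accuracy of linear estimation from relative measurements [13] and the Cramér–Rao bound for rotations [14]. Abbe et al. [15] obtain weak recovery on three-dimensional grids at constant noise. Their estimators are built for that purpose and do not minimize a least-squares cost.

Several ideas in our proof come from elsewhere. Convex functions on a hemisphere [16], divergence-free antisymmetric potentials [17] and backward heat kernels [18] are standard in the theory of harmonic maps. The use of heat-kernel entropy goes back to Nash [19]. Lemma 2 adapts the duality argument of [7]. The variance bound behind Lemma 4 appears, in the setting of Eulerian sparsification, in Jambulapati et al. [20]. Section V-C uses the Maurey–Pisier interpolation [21]. The main new ingredients are the approximate maximum principle (Theorem 2) and the weighted inequality that makes it hold at the optimal noise scale (Lemma 5).

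## III. Problem Formulation and Solution Overview

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices, neighborhoods $\mathcal N_i$, Laplacian $L$ and spectral gap $\lambda_2$. Fix an orientation of each edge. The true attitudes are $R_i^*\in SO(3)$, and an edge $e=(i,j)$ carries the measurement
$$\tilde R_{ij}=R_i^{*T}R_j^*\exp(\sigma\nu_e^\wedge),\qquad \tilde R_{ji}=\tilde R_{ij}^T .$$
The $\nu_e$ are independent standard Gaussian vectors in $\mathbb R^3$. This is the noise law of [1], with one measurement per edge, so the measurements are pairwise consistent. Write $\angle(R)\in[0,\pi]$ for the angle of a rotation.

**Problem 1 (Geodesic rotation error).** Minimize
$$V(R)=\frac12\sum_{(i,j)\in\mathcal E}\angle(R_i^TR_j\tilde R_{ij}^T)^2\quad\text{over } R\in SO(3)^n .$$

The world-frame residual $r_{ij}=\log(R_j\tilde R_{ij}^TR_i^T)^\vee$ is defined when its angle is less than $\pi$, and $r_{ji}=-r_{ij}$. In this notation, GeoD with pairwise averaged translations is
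$$\dot R_i=\Big(\sum_{j\in\mathcal N_i}r_{ij}\Big)^{\wedge}R_i,\tag{1}$$
$$\dot{\mathbf t}_i=\sum_{j\in\mathcal N_i}\Big[\mathbf t_j-\mathbf t_i+\tfrac12\big(R_j\tilde{\mathbf t}_{ji}-R_i\tilde{\mathbf t}_{ij}\big)\Big].\tag{2}$$
The translation measurements $\tilde{\mathbf t}_{ij}$ are arbitrary. System (1) is the gradient flow of $V$, and it commutes with a common left rotation of all poses.

Let $\rho=\max\{1,\max_{i,j}R_{\rm eff}(i,j)\}$, where each edge has unit resistance. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1 (Convergence to the global minimum).** Let $0<\delta\le1$, and suppose that $\eta:=\sigma\sqrt{\rho\log n}\le c\delta$. With probability at least $1-n^{-10}$, the following hold.

1. Problem 1 has a unique solution up to a common left rotation. One solution $\hat R$ satisfies $\max_i\angle(\hat R_iR_i^{*T})\le C\eta$.
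2. Let $R(0)$ be any guess with $\max_i\angle(R_i(0)R_i^{*T}Q^T)\le\pi/2-\delta$ for some $Q\in SO(3)$. The solution of (1) exists for all $t\ge0$ and converges to a solution of Problem 1, with
$$\max_{i,j}\angle\big(R_i(t)^TR_j(t)\hat R_j^T\hat R_i\big)\le C\sqrt n\,e^{-c\delta\lambda_2t}.\tag{3}$$
3. Along each such trajectory, (2) converges from any initial value to a minimizer of $\sum_i\sum_{j\in\mathcal N_i}|\mathbf t_j-\mathbf t_i-R_i(\infty)\tilde{\mathbf t}_{ij}|^2$.

We need some further graph notation. For a function $f$ on vertices, a weight $p\ge0$ on vertices and an edge $e=(i,j)$, put
$$df_e=f_j-f_i,\quad \bar f_e=\tfrac12(f_i+f_j),\quad D(f)=\sum_e|df_e|^2,\quad D_p(f)=\sum_e\bar p_e|df_e|^2 .$$
Then $d(fg)=\bar f\,dg+\bar g\,df$ and $|f_i-f_j|^2\le\rho D(f)$. We fix a reference vertex $o$.

For an edge field $z$ and a real edge field $y$, write $\langle z,y\rangle=\sum_ez_ey_e$, and let $\|z\|$ be the Euclidean norm. The field $z$ is a *circulation* if $\langle z,df\rangle=0$ for all $f$. Equivalently, $\sum_jz_{ij}=0$ at every vertex, with the convention $z_{ji}=-z_{ij}$. A configuration is an equilibrium of (1) exactly when its residual is a circulation. Let $P$ be the orthogonal projection onto circulations.

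The heat kernel started at $x$ is $p^x_s=e^{-sL}\mathbf 1_x$. For $p>0$ put $I(p)=\sum_e dp_e\,d(\log p)_e$. Then
$$\int_0^\infty I(p_s^x)\,ds=\log n,\qquad \int_0^\infty\big|p_s^x(y)-\tfrac1n\big|\,ds\le\rho,\qquad \big|p^x_s(y)-\tfrac1n\big|\le\frac\rho s .\tag{4}$$
The identity holds because $I(p_s^x)$ is the derivative of the entropy of $p_s^x$. For $y=x$, the inequalities hold because $p_s^x(x)-1/n$ is decreasing with integral $L^+_{xx}\le\rho$. The case $y\ne x$ follows by Cauchy–Schwarz.

## IV. Estimates on the Lie Group $SO(3)$

A rotation $U$ with $\angle(U)<\pi$ is represented by a unique unit quaternion $q=(a,v)$ with $a=\cos(\angle(U)/2)>0$. If $\dot U=\Omega^\wedge U$, then $\dot q=\frac12\Omega q$ and $\dot a=-\frac12\Omega\cdot v$. We write $\operatorname{dist}$ for the distance on the sphere of unit quaternions.

**Lemma 1.** Let $U,U'\in SO(3)$ and $|\omega|\le1$. Put $dU=U'-U$ and $\bar U=(U+U')/2$.

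(a) We have
$$\tfrac12\angle(U'e^{\omega^\wedge}U^T)^2\ge\tfrac12|\omega|^2+\tfrac18\|dU\|_F^2-\tfrac12\operatorname{tr}(dU\,\omega^\wedge\bar U^T).$$

(b) Suppose $U,U'$ have quaternions $q=(a,v)$ and $q'=(a',v')$ with $\operatorname{dist}(q,q')+|\omega|/2<\pi/2$. Then $r=\log(U'e^{\omega^\wedge}U^T)^\vee$ and $r^0=\log(U'U^T)^\vee$ are defined, and
$$|r-r^0-U\omega|\le C|\omega|\,|q'-q| .$$

(c) If in addition $a,a'\ge\alpha>0$, then $-\frac12r^0\cdot v\ge a'-a+\frac\alpha2|q'-q|^2$.

*Proof.* See Appendix A. ∎

## V. Analysis

The consistency conditions of [1] range from global consistency, which noise violates, to pairwise consistency, which says nothing about optimality. We introduce a quantitative condition between the two.

**Definition 1.** For a circulation $\omega$ with values in $\mathbb R$ or $\mathbb R^3$, let $N=N_1+N_2+N_3$, where
$$N_1(\omega)=\max_e|\omega_e|+\sup_{D(f),D(g)\le1}|\langle\omega,\bar f\,dg\rangle|,$$
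$$N_2(\omega)=\max_x\ \sup_{f,g}\Big|\int_0^\infty\langle\omega,\bar p_s^x\,\bar f_s\,dg_s\rangle\,ds\Big|,$$
$$N_3(\omega)=\max_x\Big(\int_0^\infty\sum_e|\omega_e|^2\frac{(dp_s^x)_e^2}{(\bar p_s^x)_e}\,ds\Big)^{1/2}.$$
The supremum in $N_2$ is over measurable families $f_s,g_s:\mathcal V\to[-1,1]$ with $\int_0^\infty[D_{p_s^x}(f_s)+D_{p_s^x}(g_s)]\,ds\le1$.

We extend $N$ to all edge fields by $N(z)=N(Pz)$. It is a seminorm, invariant under a common rotation of all $z_e$. Its finiteness is shown in Theorem 3.

**Definition 2 ($\varepsilon$-consistency).** Pairwise consistent measurements are *$\varepsilon$-consistent at $\hat R$* if $\hat R$ is an equilibrium of (1) whose residual $\omega$ satisfies $N(\omega)\le\varepsilon$.

Global consistency is the case $\varepsilon=0$. Section V-A shows deterministically that $\varepsilon$-consistency implies convergence. Section V-B bounds $N$ for a Gaussian circulation. Section V-C transfers that bound to the true residual, which depends nonlinearly on the noise.

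### A. The Basin of the Global Minimum

Fix an equilibrium $\hat R$ with residual $\omega$, and write $R_i=U_i\hat R_i$. Then $r_{ij}=\log(U_je^{\omega_{ij}^\wedge}U_i^T)^\vee$.

**Lemma 2.** If $N_1(\omega)\le c$, then $\hat R$ is the unique solution of Problem 1 up to a common left rotation.

*Proof.* Sum Lemma 1(a) over the edges. The trace terms add up to a fixed linear combination of components of $\langle\omega,\bar f\,dg\rangle$, where $f$ and $g$ are entries of $U$. Hence $V(R)-V(\hat R)\ge(\frac18-CN_1(\omega))D(U)$. ∎

The next lemma describes a weighted average of the heights $a_i$, where $q_i=(a_i,v_i)$ is the quaternion of $U_i$.

**Lemma 3.** Suppose that at some instant $a_i\ge\alpha>0$ for all $i$, and that Lemma 1(b) applies on every edge. Then, for every weight $p\ge0$, the flow (1) satisfies
$$\sum_ip_i(\dot a+La)_i\ge\big(\alpha-CN_1(\omega)\big)D_p(q)-C\sum_e|dp_e||\omega_e||dq_e|-\frac12\Big|\sum_e\bar p_e\,\bar v_e\cdot dU_e\,\omega_e\Big| .\tag{5}$$

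*Proof.* Put $r^0_{ij}=\log(U_jU_i^T)^\vee$ and $b_{ij}=r_{ij}-r_{ij}^0-U_i\omega_{ij}$. Since $\sum_j\omega_{ij}=0$,
$$\dot a_i=-\frac12\sum_{j\in\mathcal N_i}(r^0_{ij}+b_{ij})\cdot v_i .$$
By Lemma 1(c), the terms with $r^0$ contribute at least $-\sum_ip_i(La)_i+\alpha D_p(q)$ to $\sum_ip_i\dot a_i$.

For an edge $e=(i,j)$, antisymmetry of $r$, $r^0$ and $\omega$ gives $b_{ij}+b_{ji}=dU_e\,\omega_e$. Both $p_iv_i$ and $p_jv_j$ differ from $\bar p_e\bar v_e$ by $O(|dp_e|+\bar p_e|dq_e|)$. By Lemma 1(b),
$$p_iv_i\cdot b_{ij}+p_jv_j\cdot b_{ji}=\bar p_e\,\bar v_e\cdot dU_e\,\omega_e+O\big((|dp_e|+\bar p_e|dq_e|)\,|\omega_e||dq_e|\big).$$
Summing over the edges gives (5). ∎

**Theorem 2 (Approximate maximum principle).** Let $0<\delta\le1$, and let the measurements be $\varepsilon$-consistent at $\hat R$ with $\varepsilon\le c\delta$. Suppose $\angle(U_i(0))\le\pi/2-\delta$ for all $i$. Then the solution of (1) exists for all time, and
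$$\min_ia_i(t)\ge\min_ia_i(0)-C\varepsilon\qquad\text{for all }t\ge0 .\tag{6}$$
Moreover, $R(t)$ converges to a common left rotation of $\hat R$, and (3) holds.

*Proof.* Suppose the solution exists on $[0,T]$ and satisfies $\angle(U_i)\le\pi/2-\delta/2$ there. Then $a_i\ge1/\sqrt2$ and $\operatorname{dist}(q_i,q_j)\le\pi/2-\delta/2$. All residual angles are at most $\pi-\delta+\varepsilon<\pi$, so Lemma 3 applies.

Fix a vertex $x$ and use the weight $p=p^x_{T-t}$. The left side of (5) is then the time derivative of $\sum_ip_ia_i$. Put $H=\int_0^TD_p(q)\,dt$.

By Cauchy–Schwarz, the time integral of the second term on the right of (5) is at most $CN_3(\omega)\sqrt H$ in absolute value. The last term is a sum of nine expressions of the type that defines $N_2$, with $f$ an entry of $v$ and $g$ an entry of $U$. These entries are bounded by $1$ and are Lipschitz functions of $q$. After division by $C\sqrt{1+H}$ and extension by zero for $s>T$, they are admissible in Definition 1. Integrating (5) therefore gives
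$$a_x(T)\ge\min_ia_i(0)+\big(\tfrac1{\sqrt2}-C\varepsilon\big)H-C\varepsilon\sqrt H-C\varepsilon(1+H)\ge\min_ia_i(0)-C\varepsilon .$$
Since $\cos(\frac\pi4-\frac\delta2)-\cos(\frac\pi4-\frac\delta4)\ge\delta/15$, the trajectory never reaches the angle $\pi/2-\delta/2$. This proves global existence and (6).

For convergence, let $\mu=|\sum_iq_i|$ and $\zeta=\mu^{-1}\sum_iq_i$. As vectors in $\mathbb R^4$, the quaternions satisfy $q_i\cdot q_j\ge\sin(\delta/2)$, and hence $q_i\cdot\zeta\ge\sin(\delta/2)$. At a given instant, freeze $\zeta$ and apply Lemma 3 to the rotated solution $\zeta^{-1}q_i$ with $p\equiv1$. Its heights are $q_i\cdot\zeta$. The second term of (5) vanishes, and the last is at most $CN_1(\omega)D(q)$. Thus
$$\dot\mu\ge\big(\sin\tfrac\delta2-C\varepsilon\big)D(q)\ge c\delta\lambda_2\Big(n-\frac{\mu^2}n\Big)\ge c\delta\lambda_2(n-\mu).$$
It follows that $\sum_i|q_i-\zeta|^2=2(n-\mu)\le2ne^{-c\delta\lambda_2t}$, which gives (3). Finally, Lemma 1(b) and $\sum_j\omega_{ij}=0$ give $|\dot q_i|\le C\sum_{j\in\mathcal N_i}|q_j-q_i|$. This is integrable in time, so all $q_i$ converge to a common limit. ∎

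### B. Gaussian Circulations

Let $\gamma$ be a standard Gaussian edge field, and write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. We use three standard facts.

- *Concentration* [21]. If $\Psi$ is $b$-Lipschitz, then $\mathbb P(|\Psi(\gamma)-\mathbb E\Psi(\gamma)|>bu)\le2e^{-u^2/2}$.
- *Comparison.* If $\Psi$ is a seminorm and $A$ is linear, then $\|\Psi(A\gamma)\|_m\le\|A\|\,\|\Psi(\gamma)\|_m$. Indeed, $\|A\|\gamma$ has the law of $A\gamma$ plus an independent centered Gaussian, and Jensen's inequality applies.
- *Matrix series* [22, Theorem 4.1.1]. A centered Gaussian $k\times k$ matrix $Z$ with $\|\mathbb EZ^TZ\|,\|\mathbb EZZ^T\|\le b$ satisfies $\mathbb E\|Z\|\le\sqrt{2b\log(2k)}$.

In the next two lemmas, $\gamma$ is real-valued and $\omega=P\gamma$.

**Lemma 4.** For every fixed real edge field $z$,
$$\mathbb E\sup\{\langle\omega,\bar u\,z\rangle^2:u_o=0,\ D(u)\le1\}\le\rho\|z\|^2 .\tag{7}$$
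Moreover, $\mathbb EN_1(\omega)\le C\sqrt{\rho\log n}$.

*Proof.* Let $(u_k)$ be a $D$-orthonormal basis of the functions vanishing at $o$. Then $\sum_ku_k(i)^2=R_{\rm eff}(i,o)\le\rho$. The left side of (7) equals $\sum_k\|P(\bar u_kz)\|^2\le\rho\|z\|^2$.

The supremum in $N_1$ is the norm of the matrix $Z_{kl}=\langle\omega,\bar u_k\,du_l\rangle$. This matrix is antisymmetric because $\omega$ is a circulation. By (7), $\|\mathbb EZZ^T\|=\|\mathbb EZ^TZ\|\le\rho$, so the matrix series bound applies. Also $\mathbb E\max_e|\omega_e|\le C\sqrt{\log n}$. ∎

The following weighted version is the central estimate. Its error term contains no logarithm. The single logarithm in Theorem 1 then comes from integrating $I$ in time.

**Lemma 5.** For each weight $p>0$ there is a random variable $Y_p$ with $\mathbb EY_p^2\le C\rho I(p)$ such that, simultaneously for all $f,g:\mathcal V\to[-1,1]$,
$$|\langle\omega,\bar p\,\bar f\,dg\rangle|\le CN_1(\omega)E+Y_p\sqrt E,\qquad E=D_p(f)+D_p(g).$$

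*Proof.* See Appendix B. ∎

**Theorem 3.** Every edge field satisfies $N(z)\le C\sqrt\rho\,\|z\|$. If $\gamma$ is a standard Gaussian field with values in $\mathbb R^3$ and $m\ge\max(2,\log n)$, then $\|N(\gamma)\|_m\le C\sqrt{\rho m}$.

*Proof.* Subtracting $f_o$ from $f$ shows that
$$\|P(\bar f\,dg)\|\le\sqrt{\rho D(f)D(g)} .\tag{8}$$
This gives the first claim for $N_1$. For $N_3$, (4) gives $\int(dp_s^x)_e^2/(\bar p_s^x)_e\,ds\le2\int|dp_s^x|_e\,ds\le4\rho$.

For $N_2$, write $p_s^x=w_s+\frac1n\mathbf 1[s\ge2n\rho]$. By (4), we have $|w_s|\le p_s^x$ and $\int|w_s(y)|\,ds\le3\rho$. For admissible $f,g$, Cauchy–Schwarz on each edge gives
$$\Big\|\int_0^\infty\bar w_s\bar f_s\,dg_s\,ds\Big\|^2\le3\rho .$$
For $s\ge2n\rho$ we have $\frac1nD\le2D_{p_s^x}$, so (8) gives $\frac1n\int_{2n\rho}^\infty\|P(\bar f_s\,dg_s)\|\,ds\le\sqrt\rho$. This proves the first claim.

Next fix $x$, and let $N_2^x,N_3^x$ be the expressions inside the maxima in Definition 1. It suffices to treat one real component of $\gamma$. Take $Y_p$ to be the least admissible value in Lemma 5, which is jointly measurable in $p$ and $\gamma$. Then
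$$N_2^x\le CN_1+\Big(\int_0^\infty Y_{p_s^x}^2\,ds\Big)^{1/2}.$$
Lemmas 4 and 5 together with (4) give $\mathbb EN_2^x\le C\sqrt{\rho\log n}$. Since $(dp)^2/\bar p\le dp\,d\log p$, we also have $\mathbb E(N_3^x)^2\le\log n$.

By concentration and the first claim, $N_1$, $N_2^x$ and $N_3^x$ have $L^m$ norms at most $C\sqrt{\rho m}$. Taking the maximum over $x$ costs a factor $n^{1/m}\le e$. ∎

### C. The Residual of the Noisy Problem

**Theorem 4 (Random measurements are consistent).** There are absolute constants $c_0,C_0$ with the following property. Let $\beta\ge\log n$, and suppose $\varepsilon:=C_0\sigma\sqrt{\rho\beta}\le c_0$. With probability at least $1-e^{-10\beta}$, the measurements are $\varepsilon$-consistent at some $\hat R$ with $\max_i\angle(\hat R_iR_i^{*T})\le\varepsilon$.

*Proof.* Put $X_i=R_iR_i^{*T}$ and $\xi_e=\sigma R_j^*\nu_e$. Then $\xi$ has the law of $\sigma\gamma$, and the residual on $e=(i,j)$ is $\log(X_je^{-\xi_e^\wedge}X_i^T)^\vee$.

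Let $\mathcal O$ be the set of $\xi$ that admit an equilibrium with $X_o=I$ and residual $\omega$ satisfying $N_1(\omega)<c_1$, for a small constant $c_1$. By Lemma 2, this equilibrium is unique.

*Step 1: the derivative.* Vary $\xi$ in a direction $h$, and vary $X$ by $\dot X_i=\phi_i^\wedge X_i$ with $\phi_o=0$. Let $J_y=\int_0^1e^{\tau y^\wedge}d\tau$ be the differential of the exponential map. Differentiating $e^{\omega_e^\wedge}=X_je^{-\xi_e^\wedge}X_i^T$ gives
$$\dot\omega_e=\phi_i\times\omega_e+J_{\omega_e}^{-1}(d\phi_e+\tilde h_e),\qquad\tilde h_e=-X_jJ_{-\xi_e}h_e ,$$
and $|\tilde h_e|\le|h_e|$. Hence $\dot\omega=\bar\phi\times\omega+b$, where $b_e=d\phi_e+O(|\omega_e||d\phi_e|+|h_e|)$.

If $\dot\omega$ is a circulation, pairing it with $d\phi$ yields
$$D(\phi)\le CN_1(\omega)D(\phi)+C\|h\|\sqrt{D(\phi)} .$$
Therefore $\|d\phi\|+\|b\|\le C\|h\|$. Taking $h=0$ shows that the equilibrium equations are nondegenerate. By the implicit function theorem, $\mathcal O$ is open and $X,\omega$ are smooth on it.

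Let $\Phi z$ be the function vanishing at $o$ with $d(\Phi z)=z-Pz$. We have shown that
$$\phi=\Phi Ah,\qquad\dot\omega=Bh+\overline{\Phi Ah}\times\omega,\qquad\|A\|,\|B\|\le C,\tag{9}$$
where the linear maps $A,B$ depend only on $\xi$.

*Step 2: a larger seminorm.* The cross product in (9) is not controlled by $N(\omega)$, so we enlarge $N$. Put $m=20\beta$. Each coordinate of $\Phi\gamma$ has variance at most $\rho$. With Theorem 3, this gives a number $\kappa=C\sqrt{\rho\beta}$ such that
$$\|N(\gamma)\|_m\le\kappa,\qquad\big\|\max_i|(\Phi\gamma)_i|\big\|_m\le\kappa .$$
Let $T,T_1,T_2,\dots$ be independent copies of the random linear map $z\mapsto\overline{\Phi\gamma}\times z$. Their operator norms have $L^m$ norm at most $\kappa$. Define the deterministic seminorm
$$N^+(z)=\sum_{k\ge0}(2\kappa)^{-k}\,\|N(T_1\cdots T_kz)\|_m .$$
It is finite and rotation invariant, and $N^+\ge N$. Shifting the index, and using Gaussian comparison conditionally on the $T_k$, we obtain
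$$\|N^+(Tz)\|_m\le2\kappa N^+(z),\qquad\|N^+(\gamma)\|_m\le2\kappa .\tag{10}$$

Let $F(\xi)=(\omega,((\log X_i)^\vee)_i)$, with the seminorm $|F|_+=N^+(\omega)+\max_i\angle(X_i)$. For $u<c_1$, put $\mathcal O_u=\{\xi\in\mathcal O:|F(\xi)|_+\le u\}$. This set is closed by compactness, and it lies in the interior of $\mathcal O_{u'}$ when $u<u'<c_1$. Uniqueness gives $F(Q\xi)=QF(\xi)$ for every $Q\in SO(3)$. By (9), (10) and comparison,
$$\big\||F'(\xi)\gamma|_+\big\|_m\le C\kappa\qquad(\xi\in\mathcal O_{2\varepsilon}).\tag{11}$$
Here we have chosen $c_0<c_1/2$.

*Step 3: continuation in the noise level.* Fix $0<\tau\le\sigma$. Let $\xi,\xi'$ be independent copies of $\tau\gamma$, and put $\xi_\theta=\xi'\cos\theta+\xi\sin\theta$. The velocity $\dot\xi_\theta$ is an independent copy of $\xi_\theta$. By (11), the variable
$$\Lambda=\int_0^{\pi/2}\mathbf 1[\xi_\theta\in\mathcal O_{2\varepsilon}]\;|F'(\xi_\theta)\dot\xi_\theta|_+\,d\theta$$
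satisfies $\|\Lambda\|_m\le C\sigma\kappa$. For large $C_0$, Markov's inequality gives $\mathbb P(\Lambda>\varepsilon/4)\le e^{-m}$.

If $\xi'\in\mathcal O_\varepsilon$ and $\Lambda\le\varepsilon/4$, then $|F|_+\le5\varepsilon/4$ up to any first exit from $\mathcal O_{2\varepsilon}$. So there is no exit, and $|F(\xi)-F(\xi')|_+\le\varepsilon/4$.

Let $\psi(\tau)=\mathbb P(\tau\gamma\in\mathcal O_\varepsilon)$, and suppose $\psi(\tau)\ge1/2$. By Fubini's theorem there is a fixed value $F_0=F(\xi')$ such that
$$\mathbb P\big(\xi\in\mathcal O_{2\varepsilon},\ |F(\xi)-F_0|_+\le\varepsilon/4\big)\ge1-2e^{-m}>\tfrac12 .$$
By rotational symmetry, the same holds with $QF_0$ in place of $F_0$. The two events intersect, so $|F_0-QF_0|_+\le\varepsilon/2$. Averaging over $Q$ gives $|F_0|_+\le\varepsilon/2$. Hence $\psi(\tau)\ge1-2e^{-m}$.

Thus $\psi$ takes no value in $[\frac12,1-2e^{-m})$. It is continuous on $(0,\sigma]$. It tends to $1$ as $\tau\to0$, because $0$ is an interior point of $\mathcal O_\varepsilon$. Therefore $\psi(\sigma)\ge1-2e^{-20\beta}\ge1-e^{-10\beta}$. ∎

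### D. The Coupled Estimate and Its Initialization

*Proof of Theorem 1.* Apply Theorem 4 with $\beta=\log n$. Lemma 2 gives part 1. The configuration $Q\hat R$ is also an equilibrium, with the same value of $N$. Each $R_i(0)$ is within $\pi/2-\delta/2$ of $Q\hat R_i$, so Theorem 2 with margin $\delta/2$ gives part 2.

Equation (2) has the form $\dot{\mathbf t}=-L\mathbf t+\mathbf b(t)$, where $\sum_i\mathbf b_i=0$ and $\mathbf b(t)$ converges. Hence $\mathbf t$ converges to a solution of $L\mathbf t=\mathbf b(\infty)$. These are the normal equations of the cost in part 3. ∎

The initial guess need not come from an external sensor. To see this, let $Y$ be a product of $k$ independent noise rotations. Then
$$\mathbb P\big(\angle(Y)>C\sigma\sqrt{k\log n}\big)\le n^{-11}.\tag{12}$$
Indeed, the product of the corresponding quaternions has expected real part at least $1-3k\sigma^2/8$, so $\mathbb E\angle(Y)^2\le Ck\sigma^2$. The angle is a $\sigma\sqrt k$-Lipschitz function of standard Gaussians, and concentration gives (12).

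**Corollary 1.** Let $\rho_0\ge1$ and $\sigma^2\rho_0\log n\le c$. Each statement below holds with probability at least $1-n^{-9}$.

(a) If the initial guess composes measurements along a fixed spanning tree of depth at most $\rho_0$, then (1) converges to a solution of Problem 1.

(b) Suppose poses arrive one at a time, and the first $k$ always induce a connected graph $\mathcal G_k$ with $\rho(\mathcal G_k)\le\rho_0$. Initialize each new pose from one measurement, and run (1) on $\mathcal G_k$ for time at least $C\log n/\lambda_2(\mathcal G_k)$. Then every run starts in the basin of the global minimum for its current graph.

*Proof.* For (a), we have $\rho\le2\rho_0$, and (12) bounds every initial error by $\pi/2-1$. Apply Theorem 1 with $\delta=1$.

For (b), apply Theorem 4 with $\beta=\log n$ to every $\mathcal G_k$. On this event each noise rotation has angle at most $3\varepsilon$. By induction and (3), a run ends within $\varepsilon+1/10$ of the truth, up to a common rotation. The next run then starts within $5\varepsilon+1/10$ of its own minimizer, so Theorem 2 applies. ∎

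## VI. Sharpness and Comparisons

### A. The Radius and the Noise Scale

**Theorem 5.**

(a) Part 2 of Theorem 1 fails for every radius greater than $\pi/2$, even without noise.

(b) There are graphs with $n\to\infty$ and noise levels with $\sigma^2\rho\log n\to200$ for which the following holds with probability tending to one. Some initial guess within $o(1)$ of the truth produces a trajectory of (1) that does not converge to a solution of Problem 1.

*Proof.* (a) On a triangle, take initial errors $-(\pi/2+u)$, $0$ and $\pi/2+u$ about one axis, with $u>0$ small. The residuals around the triangle are $\pi/2+u$, $\pi/2+u$ and $\pi-2u$. Each obeys $\dot r=2\pi-3r$ and tends to $2\pi/3$, whereas $\min V=0$.

(b) Join $k$ cycles of length $\ell=k^4$ at a single vertex, orient each cyclically, and set $\sigma^2=80/(\ell\log k)$. Then $\rho\sim\ell/2$ and $\log n\sim5\log k$. We use the variables $X,\xi$ of Section V-C.

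For each cycle, let $g$ be the ordered product of the quaternions $e^{-\xi_e/2}$. Shift the mean of every $\xi_e$ on the cycle to $(2\pi/\ell,0,0)$. By independence, the mean of $g$ becomes $-1+O(\ell\sigma^2)$, so $\operatorname{Re}g<0$ with shifted probability tending to one. The likelihood ratio has second moment $\exp(4\pi^2/(\ell\sigma^2))\le\sqrt k$. By Cauchy–Schwarz, the original probability of $\operatorname{Re}g<0$ is at least $1/(2\sqrt k)$ for large $k$. The cycles are independent, so with probability tending to one some cycle has $\operatorname{Re}g<0$.

On this cycle, the ordered product of the residual quaternions $e^{r_e/2}$ is conjugate to $\pm g$. The sign is locally constant as long as no residual has angle $\pi$.

A global minimizer minimizes each cycle separately. Spreading the mismatch evenly shows that it has $\sum_e|r_e|^2\le\pi^2/\ell$ on each cycle, and hence $\sum_e|r_e|\le\pi$. Its residual product therefore has nonnegative real part, and its sign is negative.

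Now cut every cycle into $k$ arcs of $b=k^3$ edges, starting at the common vertex. On each arc, let $Y_j$ be the ordered product of the first $j$ rotations $e^{-\xi_e^\wedge}$, and set
$$X_j=\exp\big(\tfrac jb\log Y_b\big)Y_j^T .$$
Then $X_0=X_b=I$, and every residual has angle at most $\pi/b$. Thus $V\le\pi^2/(2k)$.

By (12), with probability tending to one all $X_j$ and all noise rotations have angle $O(k^{-1/2})$. This guess then has the same sign as the truth, which is positive. Since $V$ decreases along (1), no residual ever exceeds $\pi/\sqrt k$. Every limit point has positive sign and is not a global minimizer. ∎

### B. Comparison with Earlier Conditions

On graphs of bounded degree, the general conditions of [7] and [10] require residuals of order $\lambda_2$. The table compares this scale with Theorem 1 for fixed $\delta$, omitting constants.

| Graph | $\lambda_2$ | $\rho$ | Noise allowed by Theorem 1 |
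|---|---|---|---|
| Bounded-degree expander | $1$ | $1$ | $(\log n)^{-1/2}$ |
| Three-dimensional grid | $n^{-2/3}$ | $1$ | $(\log n)^{-1/2}$ |
| Two-dimensional grid | $n^{-1}$ | $\log n$ | $(\log n)^{-1}$ |

The analysis in [1] treats the set where all residual angles are at most some $b<\pi/2$ as invariant. This is not true in general. Take a noise-free tree with two adjacent vertices, each carrying two leaves. About a common axis, give the two vertices errors $\mp b/2$ and their leaves errors $\mp3b/2$. All residuals have angle $b$, and the central one increases at rate $2b$. Our proof does not use this invariance claim. Theorem 2 controls the attitudes themselves, which also keeps every residual away from $\pi$.

## VII. Conclusion

Under independent isotropic Gaussian noise with $\sigma^2\rho\log n\le c\delta^2$, continuous-time GeoD reaches the global minimum of the geodesic rotation error, with high probability, from every guess within $\pi/2-\delta$ of the truth. The spectral gap enters the convergence rate but not the admissible noise. Both the radius and the noise scale are optimal in the worst case over graphs, though particular graphs may tolerate more.

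We have not optimized the constants. Outliers, discrete time steps, and fixed noise on graphs of unbounded size remain to be treated.

## Appendix

### A. Proof of Lemma 1

(a) The function $y\mapsto\frac12\arccos(y)^2$ is convex on $[-1,1]$, because its derivative at $\cos\theta$ is $-\theta/\sin\theta$. Put $\theta=|\omega|$ and $W=e^{\omega^\wedge}$. The tangent line at $\cos\theta$ gives
$$\tfrac12\angle(U'WU^T)^2\ge\tfrac12\theta^2+\frac{\theta}{2\sin\theta}\big(\operatorname{tr}W-\operatorname{tr}(U'WU^T)\big).$$
Write $W=S+\frac{\sin\theta}\theta\omega^\wedge$, where $S$ is symmetric and $S\succeq\cos\theta\,I$. Then
$$\operatorname{tr}S-\operatorname{tr}(U'SU^T)=\tfrac12\operatorname{tr}(dU\,S\,dU^T),\qquad\operatorname{tr}(U'\omega^\wedge U^T)=\operatorname{tr}(dU\,\omega^\wedge\bar U^T).$$
The claim follows from $\theta\cot\theta\ge1/2$ on $[0,1]$.

(b) Under the hypothesis, $r=2\log(q'e^{\omega/2}q^{-1})$ with the quaternion logarithm. This formula is smooth on the compact set where $\operatorname{dist}(q,q')\le\pi/2$ and $|\omega|\le1$. The function $r-r^0-U\omega$ vanishes when $\omega=0$ and when $q'=q$. Integrating its mixed second derivative along the segment from $0$ to $\omega$ and the arc from $q$ to $q'$ gives the bound.

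(c) The function $a(\tau)=\operatorname{Re}(e^{\tau r^0/2}q)$ goes from $a$ to $a'$ on $[0,1]$, with initial slope $-\frac12r^0\cdot v$. Its second derivative is $-\operatorname{dist}(q,q')^2a(\tau)$. It stays at least $\alpha$, since a spherical cap smaller than a hemisphere is convex. Taylor's formula and $\operatorname{dist}(q,q')\ge|q'-q|$ finish the proof. ∎

### B. Proof of Lemma 5

Write $N_1=N_1(\omega)$.

*Step 1: reduction to one level of $p$.* For $k\in\mathbb Z$, put $\chi_k=\min\{1,(2^{-k}p-1)_+\}$. Then $p=\sum_k2^k\chi_k$, and $\chi_{k-1}=1$ wherever $\chi_k>0$.

Let $S_k$ be the set of edges with an endpoint where $\chi_{k-2}>0$, and let $D_{S_k}$ be $D$ restricted to these edges. Put
$$E_k=D_{S_k}(f)+D_{S_k}(g),\qquad M_k=\rho\,[D(\chi_k)+D(\chi_{k-1})+D(\chi_{k-2})].$$
Summing a geometric series on each edge gives $\sum_k2^kE_k\le16E$.

On an edge $(i,j)$, the number $l_k=2^k|d\chi_k|$ is the length of the part of $[2^k,2^{k+1}]$ lying between $p_i$ and $p_j$. Hence
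$$\sum_k2^{-k}l_k^2\le|dp|\sum_k2^{-k}l_k\le2\,dp\,d\log p,$$
and so $\sum_k2^kM_k\le14\rho I(p)$. It therefore suffices to prove, for each $k$,
$$|\langle\omega,\bar\chi_k\bar f\,dg\rangle|\le CN_1E_k+Y_k\sqrt{E_k},\qquad\mathbb EY_k^2\le CM_k ,\tag{13}$$
with $Y_k$ independent of the choice of $f,g$. The lemma then follows by Cauchy–Schwarz, with $Y_p^2=16\sum_k2^kY_k^2$.

From now on we drop the index $k$ from $S,E,M$, and write $\chi,\chi',\chi''$ for $\chi_k,\chi_{k-1},\chi_{k-2}$. We may assume $\chi\not\equiv0$.

*Step 2: a deterministic bound.* Let $e^+$ and $e^-$ be the endpoints of $e$ with the larger and smaller value of $p$. Define
$$W(x)=\sum_{e:\,e^+=x}\big[(d\chi_e)^2+(d\chi'_e)^2\big],\qquad\|u\|_W^2=D_S(u)+\sum_xW(x)u_x^2 .$$
Then $\sum_xW(x)\le M/\rho$, and $\chi''=1$ on the support of $W$. The product rule $d(\chi u)_e=\chi(e^-)\,du_e+u(e^+)\,d\chi_e$, and its analogue for $\chi'$, give
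$$D(\chi u)\le2\|u\|_W^2,\qquad D(\chi'u)\le2\|u\|_W^2 .\tag{14}$$

We claim that, for all real functions $u,w$,
$$|\langle\omega,\bar\chi\,\bar u\,dw\rangle|\le CN_1\|u\|_W\|w\|_W .\tag{15}$$
By (14), this bound holds for $\langle\omega,\overline{\chi u}\,d(\chi'w)\rangle$. The two expressions differ in two ways.

First, $\overline{\chi u}-\bar\chi\bar u=\frac14d\chi\,du$. Second, $\overline{\chi u}\,(dw-d(\chi'w))$ can be nonzero only if $\chi(e^+)>0$ and $\chi'(e^-)<1$. In that case $\chi(e^-)=0$ and $\chi'(e^+)=1$, so its absolute value is at most
$$|u(e^+)\,d\chi_e|\,\big(|dw_e|+|w(e^+)\,d\chi'_e|\big).$$
By Cauchy–Schwarz, both differences contribute at most $C\max_e|\omega_e|\,\|u\|_W\|w\|_W$. This proves (15).

*Step 3: two easy cases.* Suppose $M<1$. The function $\chi''$ takes the value $1$ and has oscillation at most $\sqrt M$, so $S=\mathcal E$. Thus $\|f-f_o\|_W^2\le2D(f)$, and likewise for $g$. Inequality (15) handles the term with $f-f_o$. What remains is bounded by
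$$|\langle\omega,\bar\chi\,dg\rangle|=|\langle\omega,\overline{(g-g_o)}\,d\chi\rangle|,$$
and (7) with $z=d\chi$ gives (13).

Suppose next that $M\ge1$ and $E\ge M/\rho$. Then $\|f\|_W^2,\|g\|_W^2\le2E$, and (15) gives (13) without the last term. It remains to treat $M\ge1$ and $E<M/\rho$.

*Step 4: the subgraph has few slow modes.* Here $\chi$ is not constant, since a positive constant would give $M=0$. Discard the components of $S$ on which $W$ vanishes. On such a component $\chi$ and $\chi'$ are constant. If $\chi'$ were positive there, the component would contain all neighbors of its vertices and would be the whole graph. So $\chi$ and $\chi'$ vanish outside the retained components. We work on those components and extend functions by zero.

Let $L_S$ be their Laplacian, regard $W$ as a diagonal matrix, and put
$$\Gamma=(L_S+W)^{-1},\qquad K=\Gamma W .$$
The maximum principle gives $0\le\Gamma(y,x)\le\Gamma(x,x)$. Also $K\mathbf 1=\mathbf 1$, so $K$ is a stochastic matrix. We show that
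$$\operatorname{tr}K\le6M .\tag{16}$$

For $x$ in the support of $W$, let $h=\Gamma(\cdot,x)/\Gamma(x,x)$. Then $0\le h\le1$, $D_S(h)\le1/\Gamma(x,x)$ and $(\chi''h)(x)=1$. Compare the values of $\chi''h$ at $x$ and $o$ in the whole graph, and use $h^2\le h$:
$$1\le2h(o)^2+2\rho D(\chi''h)\le2h(o)+\frac{4\rho}{\Gamma(x,x)}+4\rho\sum_eh(e^+)(d\chi''_e)^2 .$$
Multiply by $W(x)\Gamma(x,x)$ and sum over $x$. Since $\sum_x\Gamma(y,x)W(x)\le1$ for every $y$, we obtain $\operatorname{tr}K\le2+4M$. This proves (16).

Choose a $\|\cdot\|_W$-orthonormal eigenbasis $(u_l)$ of $K$, with eigenvalues $\kappa_l\in[0,1]$. Then $\sum_xW(x)u_l(x)^2=\kappa_l$. The gradients $du_l$ are orthogonal on $S$, with $D_S(u_l)=1-\kappa_l$.

Write $g^\sharp=g-Kg$. Stochasticity of $K$ and expansion in this basis give
$$|g^\sharp|\le2,\qquad\|g^\sharp\|_W^2\le D_S(g).$$
Group the eigenvalues into the intervals $(2^{-j-1},2^{-j}]$. On $S$ this gives
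$$d(Kg)=\sum_{j\ge0}z_j,\qquad z_j\in Z_j,\qquad\|z_j\|\le2^{-j}\sqrt E .\tag{17}$$
The subspaces $Z_j$ do not depend on $g$, and $\dim Z_j\le12\cdot2^jM$ by (16). The same statements hold for $f$.

*Step 5: four terms.* On $S$, the product rule gives
$$\bar f\,dg=-\overline{g^\sharp}\,df^\sharp+d(fg^\sharp)+\bar f\,d(Kg)-\overline{g^\sharp}\,d(Kf).$$
We multiply by $\bar\chi$ and pair with $\omega$. By (15), the first term contributes at most $CN_1E$.

For the second term, $u=fg^\sharp$ satisfies $\|u\|_W^2\le CE$, and $\langle\omega,\bar\chi\,du\rangle=-\langle\omega,\bar u\,d\chi\rangle$. The squared norm of this functional of $u$, with respect to $\|\cdot\|_W$, has expectation
$$\sum_l\|P(\bar u_l\,d\chi)\|^2\le\sum_l\sum_e\big[2u_l(e^+)^2+\tfrac12(du_l)_e^2\big](d\chi_e)^2\le2\operatorname{tr}K+\tfrac12D(\chi)\le CM .$$
Here we used $\sum_l(du_l)_e^2\le1$ for $e\in S$. This term therefore has the form required in (13).

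The last two terms have the form $\langle\omega,\bar\chi\,\bar u\,z\rangle$, where $|u|\le2$, $D_S(u)\le E$, and $z$ decomposes as in (17). Replacing $\bar\chi\bar u$ by $\overline{\chi u}$ costs at most $N_1E$. By (14) and $E<M/\rho$, the function $\chi u$ belongs to the fixed set
$$\mathcal U=\{w:\ |w|\le2,\ D(w)\le10M/\rho\}.$$
Put $\Psi(z)=\sup_{w\in\mathcal U}|\langle\omega,\bar w\,z\rangle|$, which is a seminorm in $z$. For a fixed unit vector $z$, it is a $2$-Lipschitz function of $\gamma$. Writing $w=w_o+(w-w_o)$ and using (7) gives $\mathbb E\Psi(z)\le2+\sqrt{10M}$.

Let $\Psi_j$ be the supremum of $\Psi$ on the unit ball of $Z_j$. It is at most twice the maximum over a $\frac12$-net of at most $5^{\dim Z_j}$ unit vectors. Concentration and a union bound give $\|\Psi_j\|_2\le C\sqrt{2^jM}$. By (17), each of the last two terms is at most
$$N_1E+\sqrt E\sum_{j\ge0}2^{-j}\Psi_j,\qquad\text{where}\quad\Big\|\sum_{j\ge0}2^{-j}\Psi_j\Big\|_2\le C\sqrt M .$$
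This proves (13), and with it the lemma. ∎

## References

[1] E. Cristofalo, E. Montijano, and M. Schwager, "GeoD: Consensus-based geodesic distributed pose graph optimization," arXiv:2010.00156, 2020.

[2] R. Tron, B. Afsari, and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] J. Thunberg, W. Song, E. Montijano, Y. Hong, and X. Hu, "Distributed attitude synchronization control of multi-agent systems with switching topologies," *Automatica*, vol. 50, 2014.

[4] R. Tron and R. Vidal, "Distributed 3-D localization of camera sensor networks from 2-D image measurements," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] D. Wang and W. Ren, "Geodesic strong convexity does not imply forward invariance under gradient flow on SO(3): A certified counterexample," arXiv:2608.28976, 2026.

[6] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robot. Res.*, vol. 38, 2019.

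[7] A. Eriksson, C. Olsson, F. Kahl, and T.-J. Chin, "Rotation averaging and strong duality," in *Proc. CVPR*, 2018.

[8] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," *SIAM J. Optim.*, vol. 34, 2024.

[9] S. Ding, R. Chen, M. Cao, and Z. Yang, "Global optimality of pose graph optimization," arXiv:2610.14655, 2026.

[10] K. Wilson and D. Bindel, "On the distribution of minima in intrinsic-metric rotation averaging," in *Proc. CVPR*, 2020.

[11] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[12] S. Ling, "Improved performance guarantees for orthogonal group synchronization via generalized power method," *SIAM J. Optim.*, vol. 32, 2022.

[13] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

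[14] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér–Rao bounds for synchronization of rotations," *Inf. Inference*, vol. 3, 2014.

[15] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[16] S. Hildebrandt, H. Kaul, and K.-O. Widman, "An existence theorem for harmonic mappings of Riemannian manifolds," *Acta Math.*, vol. 138, 1977.

[17] T. Rivière, "Conservation laws for conformally invariant variational problems," *Invent. Math.*, vol. 168, 2007.

[18] M. Struwe, "On the evolution of harmonic maps in higher dimensions," *J. Differential Geom.*, vol. 28, 1988.

[19] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[20] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, and Y. Zhao, "Eulerian graph sparsification by effective resistance decomposition," arXiv:2408.10172, 2024.

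[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[22] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
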